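# On the escape of stochastic gradient descent from saddle points without omnidirectional noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long Stochastic Gradient Descent (SGD) with stepsize $\eta$ stays near an unstable stationary point when nothing is assumed about the directions of its noise. For every smooth finite sum, the number of iterations divided by $\eta^{-1}\log\eta^{-1}$ converges in probability to $\min_i\kappa_i/(2\gamma_i)$. Here the $\gamma_i$ are the unstable eigenvalues, and each $\kappa_i$ is a positive integer or $+\infty$, computed from Taylor coefficients. For analytic losses and a nondegenerate Hessian, an infinite limit forces SGD to be trapped for exponentially many iterations, so no intermediate time scale occurs. The first law also holds for the diffusion approximations of SGD, possibly with different integers. Finally, all batch sizes share the same constant, apart from a sharply bounded number of exceptions, and every exception is slower. In a matrix factorization example, batch size one is trapped, batch size two escapes, and both standard diffusions predict the wrong time.

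## 1 Introduction

Sampling noise is often credited with carrying Stochastic Gradient Descent (SGD) away from saddle points. Hu, Li, Li and Liu [11] quantified this by replacing SGD with a diffusion process, as in [15], and applying a theorem of Kifer [13]. Their prediction is an escape after $(2\gamma_1)^{-1}\eta^{-1}\log\eta^{-1}$ iterations, where $-\gamma_1$ is the least eigenvalue of the Hessian. They also argue that small batches help. Their theorem requires a uniformly positive definite noise covariance. However, their formula for the mini-batch covariance has rank at most $M-1$ for $M$ data points, so this hypothesis fails whenever the dimension is at least $M$. We ask what the escape time is when the hypothesis is dropped, and whether the diffusion still predicts it.

Kifer's theorem has been refined to limit laws when the noise acts directly on the unstable directions [2, 1]. For the discrete algorithm, escape bounds are known under injected or dispersive noise [10, 12, 8] and under correlation of the noise with negative curvature [7]. Non-convergence theorems for decreasing stepsizes use similar excitation conditions [18, 20]. Qiu et al. [19] remove these conditions for almost every initial point, without an estimate of the time. Beneventano [3] gives a sufficient condition for escape under reshuffling. In the other direction, SGD can be held at a saddle by vanishing noise or by an invariant linear subspace [22, 6].

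In this paper, we attach to each unstable direction an *excitation order* $\kappa_i$. It is the first power of $\sqrt\eta$ at which the noise reaches that direction, whether directly, through nonlinear terms, or through the discreteness of the steps. We prove three results.

- Theorem 1 identifies the escape constant as $\tau=\min_i\kappa_i/(2\gamma_i)$, for SGD and for its diffusion approximations. The noise is arbitrary, and the Hessian may have zero or resonant eigenvalues.
- Theorem 2 shows that, for analytic losses and a nondegenerate Hessian, $\tau=\infty$ implies that SGD is trapped for $e^{c/\eta}$ iterations.
- Theorem 3 shows that the best constant $\tau_*$ over all batch sizes is attained by all but at most $2\gamma_1\tau_*$ of them.

Kifer's constant is the case in which the noise at the saddle has a component in the leading unstable eigenspace. This case is generic, but the structure of a model can exclude it, as in Section 6. To our knowledge, the constant was previously unknown in the general case, even for diffusions.

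The proofs use several classical ideas: Carleman linearization [5], expansions in noncommuting operators [9], anti-concentration of polynomials [4, 17], and the Watson–Nevanlinna uniqueness argument from Borel summation [21]. Our example relies on the known fact that finite steps break invariants of the gradient flow [14, 16].

We note the scope of the results. The dimension is fixed, the process starts at the stationary point, and the limit in Theorem 1 holds in probability. We make no claim about the mean exit time.

Section 2 fixes the setting, and Section 3 defines the excitation orders. Section 4 proves the escape law and the trapping theorem. Section 5 treats batch size, and Section 6 works out the example. Appendix A proves a result on stable manifolds.

## 2 Background

Let $\zeta$ be uniform on $\{1,\dots,q\}$. In mini-batch training, this set indexes the possible batches. Let each $f(\cdot;\zeta)$ be $C^\infty$ near $0\in\mathbb R^d$, and put

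$$F=\mathbb Ef(\cdot;\zeta),\quad g_\zeta=-\nabla f(\cdot;\zeta),\quad b=-\nabla F,\quad \xi_\zeta=g_\zeta-b,\quad \Sigma=\mathbb E\,\xi_\zeta\xi_\zeta^T .$$

With independent copies $\zeta_k$ of $\zeta$, SGD is the chain

$$x^{(k)}=x^{(k-1)}+\eta\,g_{\zeta_k}(x^{(k-1)}),\qquad x^{(0)}=0. \tag{2.1}$$

Its diffusion approximations of weak order one ($\iota=0$) and two ($\iota=1$) are [15, 11]

$$dX=(b+\iota\eta\tilde b)(X)\,dt+\sqrt{\eta/q}\,\sum_\zeta\xi_\zeta(X)\,dB^\zeta,\qquad X(0)=0, \tag{2.2}$$

where $\tilde b=-\frac14\nabla|\nabla F|^2$ and the $B^\zeta$ are independent Brownian motions. Writing the noise as $\sqrt{\eta\Sigma}\,dB$ gives the same generator and the same law.

We assume throughout that $0$ is an unstable stationary point of $F$. In suitable orthonormal coordinates,

$$b_i(x)=\gamma_ix_i+O(|x|^2),\qquad \gamma_1\ge\dots\ge\gamma_d,\qquad\gamma_1>0 .$$

We write $x=(s,u)$, where $u$ collects the coordinates with $\gamma_i>0$.

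**Definition 1** (Escape time). *Fix a sufficiently small $r>0$ and let $D=\{|x|<r\}$. We denote by $\mathcal N^\eta$ the first $k$ with $x^{(k)}\notin D$, and by $\mathcal T^\eta$ the first $t$ with $X(t)\notin D$.*

## 3 Excitation orders for SGD

### 3.1 The excitation orders

Let $\mathcal R=\mathbb R[[x,\varepsilon]]$ be the ring of formal power series and $\mathfrak m$ its maximal ideal. The variable $\varepsilon$ stands for $\sqrt\eta$, and smooth functions enter through their Taylor series. For SGD, define operators $\mathcal L$ and $\mathcal A_\zeta$ by

$$\mathcal P_\zeta\phi:=\phi\big(x+\varepsilon^2g_\zeta(x),\varepsilon\big)=\phi+\varepsilon^2\mathcal L\phi+\varepsilon\mathcal A_\zeta\phi,\qquad \mathbb E\mathcal A_\zeta=0 .$$

Thus

$$\mathcal L=\sum_{j\ge1}\frac{\varepsilon^{2j-2}}{j!}\,\mathbb Eg_\zeta^{\otimes j}:\nabla^j,\qquad \mathcal A_\zeta=\sum_{j\ge1}\frac{\varepsilon^{2j-1}}{j!}\big(g_\zeta^{\otimes j}-\mathbb Eg_\zeta^{\otimes j}\big):\nabla^j. \tag{3.1}$$

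For the diffusion (2.2), put instead

$$\mathcal L=(b+\iota\varepsilon^2\tilde b)\cdot\nabla+\tfrac12\varepsilon^2\Sigma:\nabla^2,\qquad\mathcal A_\zeta=\varepsilon\,\xi_\zeta\cdot\nabla .$$

In each case the operators commute with $\varepsilon$. They preserve every $\mathfrak m^n$, because $b(0)=0$, and they satisfy

$$\mathcal L\equiv b\cdot\nabla,\qquad \mathcal A_\zeta\equiv0\pmod\varepsilon. \tag{3.2}$$

Since $\mathcal P_\zeta$ is multiplicative, the SGD operators obey the product rules

$$\begin{aligned}\mathcal L(\phi\chi)&=\phi\mathcal L\chi+\chi\mathcal L\phi+\mathbb E[\mathcal A_\zeta\phi\,\mathcal A_\zeta\chi]+\varepsilon^2\mathcal L\phi\,\mathcal L\chi,\\ \mathcal A_\zeta(\phi\chi)&=\phi\mathcal A_\zeta\chi+\chi\mathcal A_\zeta\phi+\varepsilon\big(\mathcal A_\zeta\phi\,\mathcal A_\zeta\chi-\mathbb E[\mathcal A_\zeta\phi\,\mathcal A_\zeta\chi]\big)+\varepsilon^2(\mathcal L\phi\,\mathcal A_\zeta\chi+\mathcal A_\zeta\phi\,\mathcal L\chi).\end{aligned} \tag{3.3}$$

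For the diffusions, delete the terms with an explicit factor $\varepsilon$.

By (3.2), $\mathcal L$ is triangular in the monomial basis of $\mathcal R/\mathfrak m^{n+1}$, with eigenvalues $\alpha\cdot\gamma=\sum_i\alpha_i\gamma_i$ for $|\alpha|\le n$. The projections onto generalized eigenspaces are compatible as $n$ varies, so they act on $\mathcal R$. Let $\psi_i$ be the projection of $x_i$ for the eigenvalue $\gamma_i$. Then $\psi_i\equiv x_i \pmod{\mathfrak m^2}$.

**Definition 2.** *For $\phi\in\mathcal R$ let*

$$v(\phi)=\tfrac12\min_{j\ge0}\ \operatorname{ord}_\varepsilon\big(\mathcal L^j(\phi^2)\big)(0,\varepsilon),$$

*where $\operatorname{ord}_\varepsilon$ is the order of vanishing. The excitation orders and the escape constant are*

$$\kappa_i=v(\psi_i),\qquad \tau=\min_{i:\,\gamma_i>0}\frac{\kappa_i}{2\gamma_i}\in(0,\infty]. \tag{3.4}$$

Whether $\kappa_i\le n$ is decided by linear algebra in $\mathcal R/\mathfrak m^{2n+1}$. We set $\mu=1/(2\tau)$, so that $\mu=0$ when $\tau=\infty$.

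A *word* is a finite, possibly empty, product of the operators $\mathcal L$ and $\mathcal A_\zeta$. Let $\ell_n(\phi)$ be the coefficient of $\varepsilon^n$ in $\phi(0,\varepsilon)$, and put

$$I_n=\{\phi\in\mathcal R:\ (\omega\phi)(0,\varepsilon)=O(\varepsilon^n)\text{ for every word }\omega\}.$$

**Lemma 1.**

*(i) Each $I_n$ is an ideal invariant under all words. Moreover $\mathfrak m^n\subset I_n$, $I_1=\mathfrak m$ and $I_jI_n\subset I_{j+n}$.*

*(ii) $v(\phi)=\sup\{n:\phi\in I_n\}$. In particular, $\kappa_i\in\{1,2,\dots,\infty\}$.*

*(iii) Every eigenvalue of $\mathcal L$ on $\mathcal R/I_{n+1}$ is at most $n\mu$.*

*Proof.* By (3.3), $\omega(\phi\chi)$ is an $\mathbb R[\varepsilon]$-linear combination of products $(\omega'\phi)(\omega''\chi)$. This gives $I_jI_n\subset I_{j+n}$. The rest of (i) is immediate, since $I_0=\mathcal R$.

For (ii), let $\phi\in I_n$. Then $\phi^2\in I_{2n}$, so $v(\phi)\ge n$. It remains to show that $v(\phi)>n$ implies $\phi\in I_{n+1}$. The bilinear form $Q_t(\phi,\chi)=\ell_{2n}(e^{t\mathcal L}(\phi\chi))$ is well defined on $I_n/I_{n+1}$. By (3.3),

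$$\dot Q=Q(\mathcal L\,\cdot,\cdot)+Q(\cdot,\mathcal L\,\cdot)+\mathbb E\,Q(\mathcal A_\zeta\cdot,\mathcal A_\zeta\cdot),\qquad Q_0=\ell_n\otimes\ell_n. \tag{3.5}$$

Iterating Duhamel's formula gives

$$Q_t(\phi,\phi)=\sum_{l=0}^n\mathbb E\int_{0<t_1<\dots<t_l<t}\ell_n\big(e^{t_1\mathcal L}\mathcal A_{\zeta_1}e^{(t_2-t_1)\mathcal L}\cdots\mathcal A_{\zeta_l}e^{(t-t_l)\mathcal L}\phi\big)^2\,dt_1\cdots dt_l .$$

If $v(\phi)>n$, the left side vanishes for all $t$, and hence so does every integrand. Differentiating the expression inside the square with respect to the time gaps gives $\ell_n(\omega\phi)=0$ for every word. Thus $\phi\in I_{n+1}$.

For (iii), filter $V=\mathcal R/I_{n+1}$ by the subspaces $\varepsilon^jV$. The quotient $\varepsilon^jV/\varepsilon^{j+1}V$ is spanned by the elements $\varepsilon^j\psi^\alpha$. By (i) and (ii), only those with $\alpha\cdot\kappa\le n$ can be nonzero. Modulo $\varepsilon$, the operator $\mathcal L$ is a derivation. Hence $\varepsilon^j\psi^\alpha$ is a generalized eigenvector in this quotient, with eigenvalue $\alpha\cdot\gamma\le\mu\,\alpha\cdot\kappa\le n\mu$. □

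Since $\mathcal A_\zeta x_i\equiv\varepsilon\xi_{\zeta,i}(0)\pmod{\mathfrak m^2}$, we have $\kappa_i=1$ exactly when $\Sigma_{ii}(0)>0$.

### 3.2 An example with one unstable direction

The following criterion avoids computing $\psi_1$.

**Lemma 2.** *Suppose that $\gamma=\gamma_1$ is the only positive $\gamma_i$, and let $h(x)=u+O(|x|^2)$.*

*(i) If $\mathcal Lh$ and all $\mathcal A_\zeta h$ lie in $(h)+\mathfrak m^n$, then $h\in I_n$ and $\kappa_1\ge n$.*

*(ii) If some $\phi\notin I_{n+1}$ satisfies $(\mathcal L-\gamma)\phi\in I_{n+1}$, then $\kappa_1\le n$.*

*Proof.* In (i), the ideal $\mathfrak J=(h)+\mathfrak m^n$ is invariant by (3.3). Its elements are $O(\varepsilon^n)$ at $x=0$, so $\mathfrak J\subset I_n$. Filter $\mathcal R/\mathfrak J$ by degree and then by powers of $\varepsilon$. The successive quotients are spanned by monomials without $u$, so $\mathcal L$ has no positive eigenvalue on $\mathcal R/\mathfrak J$. Therefore $\psi_1\in\mathfrak J\subset I_n$. In (ii), Lemma 1(iii) gives $\gamma\le n\gamma/\kappa_1$. □

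Every integer occurs as an excitation order. For $n\ge2$, consider SGD for

$$f(s,u;\pm)=\tfrac12s^2-\tfrac\gamma2u^2\pm(s+us^{n-1}).$$

Here $\mathcal Lu=\gamma u$, $\mathcal A_\pm u=\mp\varepsilon s^{n-1}$, and $\ell_n(\mathcal A_-^nu)=(n-1)!$. Lemma 2 with $h=\phi=u$ gives $\kappa_1=n$.

## 4 Limiting behavior of the escape time

**Notational conventions.** Constants $c,C>0$ do not depend on $\eta$. For a random variable $U$ and a deterministic $y$, we write $U\prec y$ if for every $p\ge2$ there is $C$ such that $\|U\|_{L^p}\le C(\log\eta^{-1})^Cy$ for small $\eta$. "With high probability" means with probability tending to one as $\eta\to0$.

### 4.1 Escape in logarithmic time

**Theorem 1.** *Consider SGD (2.1) or either diffusion (2.2), and compute $\tau$ by (3.4) from the corresponding operator $\mathcal L$. Then, respectively,*

$$\frac{\eta\,\mathcal N^\eta}{\log\eta^{-1}}\longrightarrow\tau,\qquad\frac{\mathcal T^\eta}{\log\eta^{-1}}\longrightarrow\tau$$

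*in probability as $\eta\to0$. The case $\tau=\infty$ is included.*

We give the proof for SGD and list the changes for the diffusions at the end. Put

$$\Pi_j=1+\eta\mathcal L+\sqrt\eta\,\mathcal A_{\zeta_j},\qquad Y_n^k(\phi)=\ell_n(\Pi_1\cdots\Pi_k\phi).$$

Here $\eta$ is a number, while $\varepsilon$ remains a formal variable inside $\mathcal L$ and $\mathcal A_\zeta$. Thus $Y_n^k$ is a random linear functional on $\mathcal R/I_{n+1}$, and this space does not depend on $\eta$. We need two auxiliary results.

**Lemma 3.** *Let $V$ be $\mathcal R/I_{n+1}$ or $\mathcal R/\mathfrak m^{n+1}$, and let $\rho\ge0$ bound the eigenvalues of $\mathcal L$ on $V$ from above. Suppose that an adapted process $Z_k\in V^*$ satisfies*

$$Z_{k+1}=Z_k\Pi_{k+1}+\eta U_k+\sqrt\eta\,U'_{k+1}, \tag{4.1}$$

*where $U$ is adapted and $U'$ is a martingale difference sequence. For $p\ge2$ and small $\eta$,*

$$\Big\|\max_{k\le t/\eta}|Z_k|\Big\|_p\le C(1+t)^Ce^{\rho t}\Big(\|Z_0\|_p+\sup_k\|U_k\|_p+\sup_k\|U_k'\|_p\Big).$$

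*Proof.* By (3.2), $V$ has a basis in which $\mathcal L$ is triangular and every $\mathcal A_\zeta$ is strictly triangular. Each coordinate $z_k$ of $(1+\eta\rho)^{-k}Z_k$ then satisfies $z_{k+1}=\vartheta z_k+\mathcal M_{k+1}-\mathcal M_k$ with $0\le\vartheta\le1$. Here $\mathcal M$ accumulates the discounted forcing and the contributions of earlier coordinates. Summation by parts gives $|z_k|\le|z_0|+2\max_{j\le k}|\mathcal M_j|$. By the Minkowski and Burkholder inequalities, the $L^p$ norm of this maximum is at most $C(1+t)$ times the largest $L^p$ norm of the forcing and the earlier coordinates. Induction over the coordinates completes the proof. □

Fix $0<\theta<\tau$ and put

$$T=\theta\log\eta^{-1},\qquad K=\lfloor T/\eta\rfloor,\qquad a=\sqrt\eta\,e^{\mu T}=\eta^{(1-\theta/\tau)/2}.$$

Lemmas 1(iii) and 3 give

$$\max_{k\le K}\eta^{n/2}|Y_n^k(\phi)|\prec a^n. \tag{4.2}$$

The next lemma shows that these terms describe SGD up to step $K$. This needs care, because $\sqrt\eta\,e^{\gamma_1T}$ may be a large power of $\eta^{-1}$.

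**Lemma 4.** *Let $\phi$ be a polynomial and $A>0$. For every sufficiently large $N$, with high probability,*

$$\max_{k\le K}|x^{(k)}|\le a^{1/2}\qquad\text{and}\qquad\Big|\phi(x^{(K)},\sqrt\eta)-\sum_{n=0}^N\eta^{n/2}Y_n^K(\phi)\Big|\le a^A .$$

*Proof.* Let $\beta=a^{1/2}$ and $\nu=K\wedge\min\{k:|x^{(k)}|>\beta\}$. For $k\le\nu$ we have $|x^{(k)}|+\sqrt\eta\le3\beta$. Identify $\mathcal R/\mathfrak m^{N+1}$ with the polynomials $\chi$ of degree at most $N$, and define

$$R^k(\chi)=\chi(x^{(k)},\sqrt\eta)-\sum_{n=0}^N\eta^{n/2}Y_n^k(\chi).$$

Then $R^0=0$. Apply Taylor's theorem to the smooth functions $\mathcal L\chi$ and $\mathcal A_\zeta\chi$. It shows that $R^k$ satisfies (4.1) for $k<\nu$, with $|U|+|U'|\le C\beta^{N+1}$.

If $\chi$ is a monomial of degree $w$, then $Y_n^k(\chi)=0$ for $n<w$. Hence (4.2) gives the a priori bound

$$\max_{k\le\nu}|R^k(\chi)|\prec\beta^w. \tag{4.3}$$

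Divide $[0,K]$ into $J$ windows of at most $\Delta/\eta$ steps, where $e^{\gamma_1\Delta}=\beta^{-1/2}$. The number $J$ can be chosen independently of both $\eta$ and $N$. We claim that the maximum of $|R^k|$ over the $k\le\nu$ in the first $j$ windows is $\prec\beta^{N/2^j}$.

This holds for $j=0$. Suppose that it holds with exponent $E=N/2^j$, and let the next window start at $k_0$. Write $R^{k_0}1_{k_0\le\nu}=\sum_wR_w$, where $R_w$ vanishes on monomials of degree other than $w$. By the induction hypothesis and (4.3),

$$R_w\prec\min(\beta^E,\beta^w)\le\beta^{(E+w)/2}.$$

Now $R_w$ is a functional on $\mathcal R/\mathfrak m^{w+1}$, where the eigenvalues are at most $w\gamma_1$. By Lemma 3, the unforced solution started from $R_w$ is $\prec\beta^{-w/2}\beta^{(E+w)/2}=\beta^{E/2}$ throughout the window. The solution started from zero, with the forcing switched off at $\nu$, is $\prec\beta^{-N/2}\beta^{N+1}\le\beta^{E/2}$. Up to step $\nu$, $R^k$ is the sum of these solutions. This proves the claim.

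Choose $N\ge\deg\phi$ with $N/2^J\ge2A+2$. Applying the claim and (4.2) to $\chi=x_i$ gives $x^{(\nu)}\prec a$. So with high probability $|x^{(\nu)}|\le\beta$, and then $\nu=K$. Both assertions follow. □

We also use two published results on polynomials of degree at most $\kappa$.

- **Carbery–Wright** [4, Theorem 8]. If $P$ is such a polynomial in any number of independent standard Gaussians, then $\mathbb P(|P|\le y\|P\|_2)\le C\kappa y^{1/\kappa}$.
- **Invariance principle** [17, Theorem 3.18]. Let $P(\zeta_1,\dots,\zeta_K)$ be multilinear in orthonormal mean-zero functions of the individual $\zeta_j$. Suppose that $\operatorname{Var}P\le1$ and that all influences $\mathbb E\operatorname{Var}_{\zeta_j}P$ are at most $\delta$. Replacing these functions by independent standard Gaussians changes $\mathbb E\Psi(P)$ by at most $C(\kappa,q)\|\Psi'''\|_\infty\sqrt\delta$.

*Proof of Theorem 1.* By Lemma 4, $\mathcal N^\eta>K$ with high probability for every $\theta<\tau$. This is the lower bound.

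For the upper bound, assume $\tau<\infty$. Let $i$ attain the minimum in (3.4), and write $\kappa=\kappa_i$ and $\gamma=\gamma_i=\kappa\mu$. Take $\theta$ so close to $\tau$ that $\varrho:=a^{\kappa+1}\ge\eta^{1/4}$.

*Step 1: the leading term is rarely small.* The class of $\psi_i$ in $I_\kappa/I_{\kappa+1}$ is a nonzero generalized eigenvector. Hence there is a polynomial $\phi\in I_\kappa\setminus I_{\kappa+1}$ with $(\mathcal L-\gamma)\phi\in I_{\kappa+1}$. It follows that

$$\Xi_k=(1+\eta\gamma)^{-k}Y_\kappa^k(\phi)$$

is a martingale.

By Lemma 1(ii), $Q_t(\phi,\phi)>0$ for some fixed $t>0$. On $I_\kappa/I_{\kappa+1}$, the forms $\mathbb E[Y_\kappa^k\otimes Y_\kappa^k]$ follow the Euler scheme for (3.5), up to $O(\eta^2)$ per step. Therefore

$$\liminf_{\eta\to0}\mathbb E\,\Xi_K^2\ge\lim_{\eta\to0}\mathbb E\,\Xi_{\lfloor t/\eta\rfloor}^2=e^{-2\gamma t}Q_t(\phi,\phi)>0 .$$

Each $\mathcal A_\zeta$ carries a factor $\varepsilon$, so $\Xi_K$ is multilinear of degree at most $\kappa$. The influence of $\zeta_j$ equals

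$$\eta(1+\eta\gamma)^{-2K}\,\mathbb E\,\ell_\kappa(\Pi_1\cdots\Pi_{j-1}\mathcal A_{\zeta_j}\Pi_{j+1}\cdots\Pi_K\phi)^2 .$$

Two applications of Lemma 3 on $\mathcal R/I_{\kappa+1}$, with $\rho=\gamma$, bound this by $C\eta(1+T)^C$. Apply the invariance principle to $\Xi_K/\|\Xi_K\|_2$ with a smooth cutoff $\Psi$, and then apply Carbery–Wright. We obtain

$$\limsup_{\eta\to0}\mathbb P(|\Xi_K|\le y)\le Cy^{1/\kappa}\qquad(y>0).$$

In particular, $|\Xi_K|\ge a^{1/2}$ with high probability.

*Step 2: SGD reaches distance $2\varrho$.* We have $Y_n^K(\phi)=0$ for $n<\kappa$, and $\eta^{\kappa/2}(1+\eta\gamma)^K\sim a^\kappa$. By Lemma 4 and (4.2), with high probability,

$$\phi(x^{(K)},\sqrt\eta)=(1+o(1))\,a^\kappa\,\Xi_K+O(a^{\kappa+3/4}).$$

Since $\phi\in\mathfrak m$, the left side is $O(|x^{(K)}|+\sqrt\eta)$. Hence $|x^{(K)}|\ge2\varrho$ with high probability.

*Step 3: the drift completes the escape.* Let $\mathcal M_k=\eta\sum_{j\le k\wedge\mathcal N^\eta}\xi_{\zeta_j}(x^{(j-1)})$. By Doob's inequality, with high probability $|\mathcal M_k|\le\eta^{1/3}$ for all $k$ up to any fixed multiple of $\eta^{-1}\log\eta^{-1}$. Before exit, $y^k=x^{(k)}-\mathcal M_k$ then satisfies

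$$y^{k+1}=y^k+\eta\,b(y^k)+O(\eta^{4/3}).$$

Let $k_0\le K$ be the first index with $|y^{k_0}|\ge\varrho$. The linear part does not expand the $s$-coordinates. At $k_0$ they therefore have size at most $CT(\varrho^2+\eta^{1/3})=o(\varrho)$. So the form $\Phi=|u|^2-|s|^2$ satisfies $\Phi(y^{k_0})\ge\varrho^2/2$.

If $\Phi(y^k)\ge\varrho^2/2$ and $k<\mathcal N^\eta$, the $u$-coordinates carry at least half of $|y^k|^2$. For small $r$ this gives

$$\Phi(y^{k+1})-\Phi(y^k)\ge\eta\big(c|y^k|^2-C|y^k|^3-C\eta^{1/3}|y^k|\big)\ge\tfrac c2\eta\,\Phi(y^k).$$

Since $\Phi$ is bounded near $D$,

$$\mathcal N^\eta\le K+C\eta^{-1}\log\varrho^{-1}\le K+C'(1-\theta/\tau)\,\eta^{-1}\log\eta^{-1},$$

with $C'$ independent of $\theta$. Letting $\theta\uparrow\tau$ proves the theorem for SGD.

*The diffusions.* Replace (4.1) by

$$dZ=(Z\mathcal L+U)\,dt+q^{-1/2}\sum_\zeta(Z\mathcal A_\zeta+U'_\zeta)\,dB^\zeta,$$

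and let $Y_n^t$ be the unforced solution started from $\ell_n$. Lemma 3 holds with integrals in place of sums. In Lemma 4, Itô's formula supplies the equation for $R$. In Step 1, $\Xi_t=e^{-\gamma t}Y_\kappa^t(\phi)$ is a martingale with second moment exactly $e^{-2\gamma t}Q_t(\phi,\phi)$. It is a sum of multiple Wiener integrals of order at most $\kappa$, hence an $L^2$ limit of Gaussian polynomials of degree at most $\kappa$. So Carbery–Wright applies directly. Steps 2 and 3 are unchanged, with $\dot y=b(y)+O(\eta^{1/3})$. □

### 4.2 Trapping for analytic losses

When $\tau=\infty$, Theorem 1 says only that escape takes much longer than $\eta^{-1}\log\eta^{-1}$ steps. Taylor coefficients cannot detect a push of size $e^{-1/\eta}$ in an unstable direction, and such a push would cause escape in $O(\eta^{-2})$ steps. The next theorem rules this out.

**Theorem 2.** *Suppose that every $f(\cdot;\zeta)$ is real analytic near $0$ and that $\gamma_i\ne0$ for all $i$. If $\tau=\infty$ for SGD, then there is $c>0$ such that, for all small $\eta$,*

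$$\mathbb P(\mathcal N^\eta\le e^{c/\eta})\le e^{-c/\eta}.$$

We will show that SGD lies exactly on the stable manifold of one deterministic pass through the batches. The series of that manifold in $\eta$ is not known to converge. We therefore use the following substitute for analyticity, proved in Appendix A.

**Proposition 1.** *Let $S_\eta(x)=x+\eta\Theta(x,\eta)$, with $\Theta$ real analytic near $(0,0)$ and $\Theta(0,0)=0$. Suppose that $D_x\Theta(0,0)=\operatorname{diag}(-\Lambda,\Gamma)$ in the coordinates $(s,u)$, where $\Lambda$ and $\Gamma$ are positive diagonal matrices. Then there are a real analytic map $h(x,\eta)$ on some set $\{|x|<r_1\}\times(0,\eta_1)$ and a vector $\hat h(x,\eta)$ of formal series with these properties.*

*(i) If $h(x,\eta)=0$, then $|u|\le C(|s|+\eta)$.*

*(ii) $\hat h(S_\eta x,\eta)=(1+\eta H(x,\eta))\hat h(x,\eta)$ for a formal matrix $H$ with $H(0,0)=\Gamma$.*

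*(iii) Let $x(\eta)$ be real analytic at $0$, with $x(0)=0$. If $\hat h(x(\eta),\eta)=0$ formally, then $h(x(\eta),\eta)=0$ for all small $\eta>0$.*

*Proof of Theorem 2.* Let $S_\eta$ consist of $q$ steps of (2.1) with samples $1,2,\dots,q$ in this order. Proposition 1 applies, since $\Theta(x,0)=qb(x)$. We may shrink $r$, so assume $r<r_1$.

*Step 1: formal trapping.* Composition with $S_\eta$ is the operator $\mathcal P_1\cdots\mathcal P_q$. Since $\sum_\zeta\mathcal A_\zeta=0$, the operator

$$\mathcal L'=\varepsilon^{-2}(\mathcal P_1\cdots\mathcal P_q-1)$$

is an $\mathbb R[\varepsilon]$-linear combination of words, and $\mathcal L'\equiv q\mathcal L\pmod\varepsilon$. So $\mathcal L'$ preserves $I_{n+1}$ and has the same eigenvalues as $q\mathcal L$ on $\mathcal R/I_{n+1}$. These are nonpositive by Lemma 1(iii), because $\mu=0$.

Suppose that $n=\min_iv(\hat h_i)$ is finite. By Proposition 1(ii) and $\mathfrak mI_n\subset I_{n+1}$, we have $\mathcal L'\hat h_i\equiv q\gamma_i\hat h_i\pmod{I_{n+1}}$. For an index attaining the minimum, this produces a positive eigenvalue, a contradiction. Thus every $\hat h_i$ lies in every $I_n$.

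For a fixed finite sequence of samples, write $x^{(k)}(\eta)$ for the resulting iterate. We have shown that

$$\hat h(x^{(k)}(\eta),\eta)=(\mathcal P_{\zeta_1}\cdots\mathcal P_{\zeta_k}\hat h)\big|_{x=0}=0$$

formally. Proposition 1(iii) now gives

$$h(x^{(k)}(\eta),\eta)=0 \tag{4.4}$$

for $\eta$ below a threshold that depends on the sequence.

*Step 2: an a priori bound.* Fix $\sigma>0$. Call $(\zeta_1,\dots,\zeta_K)$ *$\eta$-balanced* if, for all $1\le j\le k\le K$ and all $\zeta$,

$$\Big|\sum_{l=j}^k\big(1_{\zeta_l=\zeta}-q^{-1}\big)\Big|\le\sigma\,(k-j+1+\eta^{-1}). \tag{4.5}$$

Such a sequence is also $\eta'$-balanced for every $\eta'<\eta$.

Suppose that the sequence is $\eta$-balanced, and that $|x^{(k)}|\le r$ and (4.4) hold for all $k\le K$. When $\gamma_i<0$,

$$x_i^{(k)}=O(r^2)+\sum_\zeta\sum_{j=1}^k\eta\big(1_{\zeta_j=\zeta}-q^{-1}\big)c_j^\zeta,\qquad c_j^\zeta=(1+\eta\gamma_i)^{k-j}\xi_{\zeta,i}(x^{(j-1)}).$$

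We have $|c_1^\zeta|\le C(1+\eta\gamma_i)^{k-1}$ and $|c_j^\zeta-c_{j-1}^\zeta|\le C\eta(1+\eta\gamma_i)^{k-j}$. Summation by parts and (4.5) bound the double sum by $C\sigma$, uniformly in $k$. Proposition 1(i) then gives

$$|x^{(k)}|\le C(r^2+\sigma+\eta)\le r/2, \tag{4.6}$$

provided we choose first $r$, and then $\sigma$ and $\eta$, small.

*Step 3: continuation in the stepsize.* Fix an $\eta$-balanced sequence. Let $(0,\eta_*)$ be the largest initial subinterval of $(0,\eta)$ on which all $x^{(k)}(\eta')$, $k\le K$, lie in $D$. On this interval $h(x^{(k)}(\eta'),\eta')$ is analytic in $\eta'$ and vanishes near $0$, so it vanishes throughout. Thus (4.6) holds on $(0,\eta_*)$ and, by continuity, at $\eta_*$. Maximality forces $\eta_*=\eta$. Hence every $\eta$-balanced sequence has $\mathcal N^\eta>K$.

By Hoeffding's inequality and $(n+\eta^{-1})^2\ge4n/\eta$, a random sequence fails to be balanced with probability at most $2qK^2e^{-8\sigma^2/\eta}$. Taking $K=\lceil e^{\sigma^2/\eta}\rceil$ completes the proof. □

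## 5 Effects of batch size

Let $F=\frac1M\sum_{i=1}^Mf_i$, and let $f(\cdot;\zeta)$ be the average over a batch of size $m$. Batches at different steps are independent. Within a batch, the indices are drawn either without replacement, as in [11], or with replacement. The covariance is $c_m$ times the single-sample covariance, where

$$c_m=\frac{M-m}{m(M-1)}\quad\text{without replacement},\qquad c_m=\frac1m\quad\text{with replacement}.$$

The first-order diffusion depends on $m$ only through $\eta c_m$. Its escape constant is therefore the same for all $m$ with $c_m>0$. For SGD the constant $\tau(m)$ can vary, but only in a restricted way.

**Theorem 3.** *Fix either sampling rule, and let $\tau_*=\min_m\tau(m)$. If $\tau_*<\infty$, then $\tau(m)=\tau_*$ for all but at most $2\gamma_1\tau_*$ batch sizes $m$.*

*Proof.* The minimum exists because the finite values in (3.4) form a discrete set. Expand $\mathbb Eg_\zeta^{\otimes j}$ and group the terms by the number $l$ of distinct batch positions involved. Each group equals

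$$m^{-j}\,m(m-1)\cdots(m-l+1),\qquad1\le l\le j,$$

times a tensor independent of $m$. Without replacement, we take this tensor to be zero when $l>M$. So $\mathbb Eg_\zeta^{\otimes j}$ is a polynomial in $1/m$ of degree at most $j-1$. By (3.1), $\mathcal L$ is a power series in $\varepsilon^2$ and $\varepsilon^2/m$.

The characteristic polynomial of $\mathcal L$ on $\mathcal R/\mathfrak m^N$ does not depend on $m$. Each spectral projection there is thus a fixed polynomial in $\mathcal L$. It follows that

$$\big(\mathcal L^j(\psi_i^2)\big)(0,\varepsilon)=\sum_n\varepsilon^{2n}p_{i,j,n}(1/m),$$

where $p_{i,j,n}$ is a polynomial of degree at most $n$.

Choose $m_0$ and $i$ with $n:=\kappa_i(m_0)=2\gamma_i\tau_*$. Then $p_{i,j,n}(1/m_0)\ne0$ for some $j$. This polynomial has at most $n\le2\gamma_1\tau_*$ roots. Whenever $1/m$ is not a root, $\kappa_i(m)\le n$, and hence $\tau(m)=\tau_*$. □

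**Remark.** At leading order, no batch size escapes faster than the typical one. An exceptional batch size is slower, possibly exponentially so. The next section shows that $m=1$ can be such an exception and that the count in Theorem 3 is attained.

## 6 An example from matrix factorization

Fix $0<\gamma<1$ and let $G_\pm=\begin{pmatrix}1&\pm1\\ \pm1&\gamma\end{pmatrix}$. For $W\in\mathbb R^{2\times2}$, consider the four losses

$$\tfrac14\|W^TW-G_\pm\|^2,\qquad\tfrac14\|WW^T-G_\pm\|^2$$

in the Frobenius norm. Repeat each one $n$ times, so that $M=4n$, and sample without replacement. Use the coordinates

$$W=\begin{pmatrix}1+s_1&s_2\\ s_3&u\end{pmatrix}.$$

The negative sample gradients are $W(G_\pm-W^TW)$ and $(G_\pm-WW^T)W$. At the origin they equal $\pm e_1e_2^T$ and $\pm e_2e_1^T$. With $\lambda=(1-\gamma)/2$, their mean is

$$b=\begin{pmatrix}-2s_1&-\lambda s_2\\-\lambda s_3&\gamma u\end{pmatrix}+O(|x|^2).$$

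So the origin is a nondegenerate saddle with one unstable direction, and $\tau=\kappa_1/(2\gamma)$.

**Proposition 2.** *The order $\kappa_1$ takes the following values.*

| Process | $m=1$ | $2\le m\le M-2$ |
|---|---|---|
| SGD | $\infty$ | $3$ |
| Diffusion of weak order one | $4$ | $4$ |
| Diffusion of weak order two | $\infty$ | $4$ |

*For SGD with $m=M-1$ or $m=M$, we have $\kappa_1\ge4$. Thus exactly $3=2\gamma\tau_*$ batch sizes are exceptional.*

*Proof.* Let $h=\det W=u+O(|x|^2)$. Every negative sample gradient $g$ is a left or right multiple of $W$. Hence $g\cdot\nabla h$ and $\det g$ lie in $(h)$. In particular,

$$b\cdot\nabla h=(1+\gamma-\|W\|^2)\,h\equiv\gamma h\pmod{\mathfrak mh}.$$

The determinant is a quadratic form, and $\tilde b=-\frac12(b\cdot\nabla)b$. Therefore, modulo $(h)$,

$$\tfrac12\Sigma:\nabla^2h\equiv-c_m\det b,\qquad\mathbb E\det g_\zeta\equiv(1-c_m)\det b,\qquad\tilde b\cdot\nabla h=\det b-\tfrac12(b\cdot\nabla)^2h\equiv\det b .$$

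For all three processes we obtain

$$\mathcal Lh\equiv\gamma h+e\,\varepsilon^2\det b\pmod{\mathfrak mh}. \tag{6.1}$$

Here $e=-c_m$ for the first-order diffusion, and $e=1-c_m$ for the other two processes. Note that $\varepsilon^2\det b\in\mathfrak m^4$. For the diffusions, $\mathcal A_\zeta h\in(h)$. For SGD,

$$\mathcal A_\zeta h\equiv\varepsilon^3(\det g_\zeta-\mathbb E\det g_\zeta)\pmod{(h)}. \tag{6.2}$$

*The infinite entries.* When $m=1$, we have $c_1=1$ and $\det g_\zeta\in(h)$. For SGD and the second-order diffusion, Lemma 2(i) then applies at every order.

*The other SGD entries.* Lemma 2(i) gives $h\in I_3$ and $\kappa_1\ge3$. By (6.1), $(\mathcal L-\gamma)h\in I_4$.

If $2\le m\le M-2$, write $m=m'+m''$ with $1\le m',m''\le2n-1$. Choose $m'$ losses of the first type and $m''$ of the second, with unequal numbers of the two signs in each group. This batch has $\det g_\zeta(0)\neq0$. Then $h\notin I_4$ by (6.2), and Lemma 2(ii) gives $\kappa_1=3$.

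If $m\ge M-1$, every batch has $\det g_\zeta(0)=0$. Lemma 2(i) then gives $\kappa_1\ge4$.

*The other diffusion entries.* Here $e\ne0$. Lemma 2(i) gives $h\in I_4$ and $\kappa_1\ge4$. Put $\phi=h-e\lambda^2\varepsilon^2s_2s_3$. We have $\det b\equiv-\lambda^2s_2s_3$ modulo $\mathfrak mh+\mathfrak m^3$. At the origin, the noise components in $s_2$ and $s_3$ are uncorrelated. Since $1-2\lambda=\gamma$, (6.1) yields

$$(\mathcal L-\gamma)\phi\in\mathfrak mh+\mathfrak m^5\subset I_5 .$$

The vectors $\xi_\zeta(0)$ span the $(s_2,s_3)$-plane, and the $\mathcal A_\zeta$ preserve $(h)$. So $\ell_4(\mathcal A_\zeta\mathcal A_{\zeta'}\phi)\ne0$ for some $\zeta,\zeta'$. Thus $\phi\notin I_5$, and Lemma 2(ii) gives $\kappa_1=4$. □

The trap here is the curved set of rank-one matrices. A single-sample step multiplies $W$ on one side and cannot raise its rank. A batch that mixes the two sides changes $\det W$ by order $\eta^2$. These centered changes add up to order $\eta^{3/2}$ per unit time, and neither diffusion contains them.

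## A On stable manifolds for small stepsize

In this appendix we prove Proposition 1. We allow complex $x$ and $\eta$, and we use the maximum norm.

The implicit function theorem gives an analytic $p(\eta)$ with $p(0)=0$ and $\Theta(p(\eta),\eta)=0$. If there are no stable coordinates, take $h=\hat h=x-p(\eta)$. Otherwise, let $(s,u)$ now denote $x-p(\eta)$. Then

$$S_\eta(s,u)=\big(s+\eta(-\Lambda s+n_s),\ u+\eta(\Gamma u+n_u)\big).$$

The functions $n_s,n_u$ are holomorphic and vanish at $(s,u)=0$. Their $(s,u)$-derivatives are $O(|s|+|u|+|\eta|)$.

*Step 1: the stable manifold for complex stepsize.* Let $\Omega_R=\{\eta:\operatorname{Re}(1/\eta)>R\}$ and $\vartheta=\operatorname{Re}\eta/|\eta|$. On $\Omega_R$ we have $\vartheta>R|\eta|$. For large $R$,

$$|\eta|\sum_{j\ge0}\big(\|(1-\eta\Lambda)^j\|+\|(1+\eta\Gamma)^{-j-1}\|\big)\le C/\vartheta .$$

Consider the Lyapunov–Perron equations

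$$s_k=(1-\eta\Lambda)^ks_0+\eta\sum_{j<k}(1-\eta\Lambda)^{k-1-j}n_s(s_j,u_j,\eta),\qquad u_k=-\eta\sum_{j\ge k}(1+\eta\Gamma)^{k-1-j}n_u(s_j,u_j,\eta).$$

On sequences bounded by $c_1\vartheta$, the right side has Lipschitz constant at most $C(c_1+1/R)$. Choose $c_1\le1$ and $R$ so that this is at most $1/8$. For $|s_0|<c_1\vartheta/2$ there is then a unique solution, and we set $\varphi(s_0,\eta)=u_0$.

The function $\varphi$ is jointly holomorphic, being a locally uniform limit of Picard iterates. It is real for real arguments and satisfies $|\varphi(s,\eta)|\le|s|/4$. Shifting a solution shows that its graph is invariant near $s=0$. Put $h=u-\varphi(s,\eta)$. Since $\vartheta=1$ for $\eta>0$, this map has the required domain and satisfies (i).

*Step 2: Taylor coefficients on a full disc.* Write $A=-\Lambda s+n_s$, with $n_s,n_u$ evaluated at $(s,\phi(s),\eta)$. Invariance of a graph $u=\phi(s)$ is equivalent to $\phi=\mathcal F(\phi)$, where

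$$\mathcal F(\phi)=(\Gamma+\Lambda s\cdot\nabla)^{-1}\Big[n_s\cdot\nabla\phi-n_u+\frac{\phi(s+\eta A)-\phi(s)-\eta A\cdot\nabla\phi}{\eta}\Big]. \tag{A.1}$$

Consider this equation for $\phi(0)=0$, modulo terms of degree greater than $N$ in $s$. Use the norms

$$\|\phi\|=\sum_\alpha|\phi_\alpha|\rho^{|\alpha|},\qquad\|\phi\|_1=\sum_\alpha|\alpha|\,|\phi_\alpha|\rho^{|\alpha|},$$

maximized over components. The first norm is submultiplicative. The inverse in (A.1) is bounded from $\|\cdot\|$ to $\|\cdot\|_1$, uniformly in $N$ and $\rho$.

Suppose that $\|\phi\|_1\le\rho$, with $\rho$ and $N|\eta|$ small. Then $\|\partial_j\phi\|\le1$, $\|A\|\le C\rho$, and $\|n_s\|+\|n_u\|\le C\rho(\rho+|\eta|)$. The fraction in (A.1) has norm at most

$$|\eta|^{-1}\sum_\alpha|\phi_\alpha|\rho^{|\alpha|}\big((1+C|\eta|)^{|\alpha|}-1-C|\eta||\alpha|\big)\le C'N|\eta|\rho .$$

Hence there are $\rho_0\le1/2$ and $c_2>0$, independent of $N$, such that

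$$\|\mathcal F(\phi)\|_1\le C\rho(\rho+N|\eta|)\le\rho/4\qquad\text{for }\rho\le\rho_0,\ |\eta|<c_2/N. \tag{A.2}$$

The map $\mathcal F$ is holomorphic. By Cauchy's estimate, it is a $\frac12$-contraction on the ball $\|\phi\|_1\le\rho/2$. Its fixed point $\varphi_N(\cdot,\eta)$ is therefore holomorphic on the disc $|\eta|<c_2/N$.

Since $\|\phi\|_1/\rho$ is nondecreasing in $\rho$, uniqueness shows that $\varphi_N$ does not depend on $\rho$. Uniqueness also shows that the $\varphi_N$ are consistent under truncation and are real for real $\eta$.

If in addition $\eta\in\Omega_R$, then $\varphi_N$ is the degree $N$ Taylor polynomial of $\varphi(\cdot,\eta)$. Indeed, that polynomial solves the truncated equation. It lies in the ball for small $\rho$, because $|\varphi|\le|s|/4$.

Expanding the coefficients of the $\varphi_N$ in $\eta$ defines a formal series $\hat\varphi(s,\eta)$. Put $\hat h=u-\hat\varphi$. By invariance, $\eta^{-1}(\hat h\circ S_\eta-\hat h)$ vanishes on $u=\hat\varphi$, so it equals $H\hat h$ for a formal matrix $H$. Letting $\rho\to0$ in (A.2) shows that $\hat\varphi(s,0)=O(|s|^2)$. Comparing linear terms at $\eta=0$ gives $H(0,0)=\Gamma$. This proves (ii).

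*Step 3: formal vanishing implies vanishing.* Let $x(\eta)$ be as in (iii), and write $x(\eta)-p(\eta)=(s(\eta),u(\eta))=O(|\eta|)$. For large $N$, the function

$$E_N(\eta)=u(\eta)-\varphi_N(s(\eta),\eta)$$

is holomorphic and bounded by $1$ on $|\eta|<c_2/N$. By hypothesis, it vanishes to order at least $N$ at $0$. The Schwarz lemma gives

$$|E_N(\eta)|\le(N|\eta|/c_2)^N .$$

Increase $R$ so that $|s(\eta)|\le c_1\vartheta/4$ on $\Omega_R$. This is possible because $|\eta|<\vartheta/R$. Cauchy's estimate on the polydisc $|s|<c_1\vartheta/2$ then gives

$$|(\varphi-\varphi_N)(s(\eta),\eta)|\le2^{-N}\qquad(\eta\in\Omega_R,\ |\eta|<c_2/N).$$

Take $N=\lfloor c_2/(2|\eta|)\rfloor$, which is large once $R$ is large. The two bounds give

$$|h(x(\eta),\eta)|\le Ce^{-c/|\eta|}\qquad\text{on all of }\Omega_R .$$

In the variable $z=1/\eta$, each component $E$ of this function is holomorphic on $\operatorname{Re}z>R$ and bounded by $Ce^{-c|z|}$. Thus

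$$\int_{\mathbb R}\frac{\log|E(R+1+iy)|}{1+y^2}\,dy=-\infty .$$

For a nonzero bounded holomorphic function on a half-plane, this integral is finite. Hence $h(x(\eta),\eta)$ vanishes identically on $\Omega_R$, which proves (iii). □
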